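# A short proof of $O(n^2\log n)$ mixing for the mean field random-cluster model at high temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the heat-bath dynamics for the random-cluster model on $K_n$ with cluster weight $q>1$ and edge parameter $p=\lambda/n$, where $q$ and $\lambda$ are constants. In 2013 Blanca announced, with an outline of a proof, that the mixing time is $O(n^2\log n)$ when $p<\min\{p_c,2/n\}$, that is, when $\lambda<\min\{q,2\}$.

We give a short and complete proof. It follows two expectations along a single copy of the chain: the number of edges and the size of a component. It needs no estimates on random graphs or on the structure of the stationary distribution. For $q>2$, one further calculation extends the bound to every fixed $\lambda$ below the threshold $\lambda_s(q)>2$ at which exponentially slow mixing sets in.

## 1 Problem and Motivation

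Let $(V,E)$ be the complete graph on $n$ vertices, and put $N=\binom n2$. For $0<p<1$ and $q>1$, the *mean field random-cluster model* [6, 7] gives each $A\subseteq E$ the probability

$$\pi(A)\propto p^{|A|}(1-p)^{N-|A|}q^{c(A)},$$

where $c(A)$ counts the components of $(V,A)$. A giant component appears at $p_c=\lambda_c/n$. Here $\lambda_c=q$ for $q\le2$, and $\lambda_c=2\frac{q-1}{q-2}\ln(q-1)>2$ for $q>2$ [4]. Hence

$$\min\{p_c,2/n\}=\min\{q,2\}/n.$$

### 1.1 The heat-bath dynamics

Under $\pi$, the conditional probability that an edge $e$ is present, given that the other edges agree with $A$, is

$$p_e(A)=\begin{cases}p&\text{if the endpoints of $e$ are connected in }A\setminus\{e\},\\[2pt] \hat p:=\dfrac{p}{p+q(1-p)}&\text{otherwise.}\end{cases}$$

Note that $\hat p<p$. Step $t$ of the *heat-bath dynamics* acts on the current configuration $A$ as follows:

1. Draw $e_t\in E$ and $r_t\in[0,1]$ uniformly and independently.
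2. Move to $A\cup\{e_t\}$ if $r_t\le p_{e_t}(A)$, and to $A\setminus\{e_t\}$ otherwise.

The transition matrix $P$ of this chain is reversible with respect to $\pi$.

When $np>1$, the edges inside a large component are refreshed at a supercritical density, so such a component might sustain itself. The main task in bounding the mixing time is to show that it does not.

## 2 Background and Related Work

### 2.1 Markov chain convergence

The *mixing time* $t_{mix}$ is the least $t$ such that $\|P^t(A,\cdot)-\pi\|_{\rm TV}\le1/4$ for every $A$.

We run the chains from all starting states with the same sequence $(e_t,r_t)$. Since $p_e(A)$ is increasing in $A$, this coupling preserves inclusion. Suppose that all the copies agree after $\tau$ steps with probability at least $\alpha$. Repeating the attempt in independent blocks of $\tau$ steps and applying the coupling inequality [10] gives

$$t_{mix}\le\lceil2/\alpha\rceil\,\tau. \tag{1}$$

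The only other result we use is the following.

**Harris' inequality** [8]. *If the events $\mathcal A_1,\dots,\mathcal A_k$ are decreasing in a finite family of independent $\{0,1\}$-valued random variables, then $\Pr[\bigcap_i\mathcal A_i]\ge\prod_i\Pr[\mathcal A_i]$.*

### 2.2 Previous Work

Theorem 1 below is due to Blanca [1]. His outline couples the two extremal chains to a stationary one, following Hayes and Vigoda [9], and bounds the two coupling times separately. It uses a strengthened form of the structure theory of $\pi$ from [4], an extremal argument about merging components, and a burn-in phase with concentration bounds. The details are omitted there, and we have not found a complete proof in the literature.

Later work proceeded by comparison with non-local chains, building on Ullrich [12]. For $\lambda$ outside a window $[\lambda_s,\lambda_S]$, Blanca and Sinclair [2] proved a bound of $\tilde O(n^4)$ and conjectured $\tilde O(n^2)$. They also proved a lower bound of $e^{\Omega(\sqrt n)}$ for $q>2$ and $\lambda_s<\lambda<\lambda_S=q$. Blanca, Sinclair and Zhang [3] lowered the upper bound to $\tilde O(n^3)$.

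The work closest to ours in method is that of Feng, Guo and Zhang [5], who prove a bound of $O(|V||E|\log|E|)$ for $q=2$ on connected graphs. They use the fact that the chain started from $E$ has an increasing density with respect to $\pi$, which is familiar from Peres and Winkler [11]. They then bound its expected excess of edges by a multiple of the one-step decrease of that excess. Lemma 3 and equation (2) below belong to this scheme. Their key inequality comes from the even-subgraph representation, which is special to $q=2$, and it loses a factor of order $|V|$.

We also keep the monotone coupling and the comparison with independent edges from [1]. Deleting one vertex, as we do in Lemmas 4 and 6, is the usual cavity idea for mean field models.

## 3 Approach and Uniqueness

### 3.1 Results

**Theorem 1.** *Fix $q>1$ and $0<\lambda<\min\{q,2\}$. For $0<p\le\lambda/n$, the heat-bath dynamics on $K_n$ has mixing time $O(n^2\log n)$. The implied constant depends only on $q$ and $\lambda$.*

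This is the theorem of [1]. As is customary, $p<p_c$ means that $np$ stays a fixed distance below $\lambda_c$. The argument in [1] has the same convention, since it uses that the components under $\pi$ have size $O(\log n)$. We make no claim about the critical window.

For $q>2$, define

$$\lambda_s=\inf_{s>0}\frac{s(e^s+q-1)}{e^s-1}.$$

The function being minimized equals $s\coth(s/2)+(q-2)s/(e^s-1)$. It exceeds $2$ everywhere, and its limits at $0$ and $\infty$ are $q$ and $\infty$. Thus $\lambda_s>2$.

**Theorem 2.** *Fix $q>2$ and $0<\lambda<\lambda_s$. Then the conclusion of Theorem 1 holds for $0<p\le\lambda/n$. In particular, it holds uniformly over all $p\le2/n$.*

Substituting $s=\lambda\theta$ shows that $\lambda_s$ is the least $\lambda$ for which $\theta=(e^{\lambda\theta}-1)/(e^{\lambda\theta}+q-1)$ has a positive root. It is therefore the threshold of [2], just above which mixing is exponentially slow.

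### 3.2 Methods

Throughout, $n$ is large enough that $p\le1/2$, and $(X_t)$ is the chain started from $X_0=E$. Let $C(v)$ be the vertex set of the component of $v$ in $X_t$, and let

$$Z_e=\mathbf 1[e\in X_t]-p_e(X_t).$$

The time $t$ is suppressed in both notations. The proof concerns three numbers:

$$m_t=\mathrm E|X_t|-\hat pN,\qquad \chi_t=\frac1n\sum_{v\in V}\mathrm E|C(v)|,\qquad \delta_t=\sum_{e\in E}\mathrm E Z_e .$$

An update of $e$ changes the expected number of edges by $-\mathrm EZ_e$, so

$$m_t-m_{t+1}=\delta_t/N. \tag{2}$$

Also, $m_t=\delta_t+\sum_e\mathrm E[p_e(X_t)-\hat p]$. The difference $p_e(X_t)-\hat p$ is at most $p$, and it vanishes unless the endpoints of $e$ are connected in $X_t$. The expected number of connected pairs is at most $n\chi_t/2$. Hence

$$m_t\le\delta_t+\tfrac{\lambda}{2}\chi_t. \tag{3}$$

We will show that $\chi_t=O(1+\delta_t)$. In words, components can be large only while the chain is losing edges quickly. Together with (2) and (3), this drives $m_t$ down to a constant. Harris' inequality then shows that the coupling succeeds with constant probability.

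### 3.3 Proof of Theorem 1

Say that a function $w$ of the configuration *ignores* $e$ if $w(A\cup\{e\})=w(A\setminus\{e\})$ for all $A$.

**Lemma 3.** *If $w$ ignores $e$ and $0\le w\le n$, then $0\le\mathrm E[Z_e\,w(X_t)]\le n\,\mathrm EZ_e$. In particular, $\delta_t\ge0$.*

*Proof.* Let $h(A)=\Pr[X_t=A]/\pi(A)$. By reversibility, $h(A)=P^t(A,E)/\pi(E)$. This is increasing in $A$ because the coupling preserves inclusion.

For $A\not\ni e$, write $A^+=A\cup\{e\}$. Then $\pi(A^+)(1-p_e(A))=\pi(A)p_e(A)$, and pairing $A$ with $A^+$ gives

$$\mathrm E[Z_e\,w(X_t)]=\sum_{A\not\ni e}w(A)\,\pi(A)\,p_e(A)\,\big(h(A^+)-h(A)\big).$$

Every term is nonnegative, and no term decreases if $w$ is replaced by the constant $n$. ∎

The next lemma is the main step, and it explains the threshold $\min\{q,2\}$.

**Lemma 4.** *Let $\rho=n\max\{\hat p,p/2\}$. For all $t$,*

$$\chi_t\le1+\rho\chi_t+2\delta_t .$$

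*Proof.* Fix a vertex $v$, and let $X_t-v$ be the graph obtained by deleting $v$. For $u\ne v$, let $D_u$ be the vertex set of the component of $u$ in $X_t-v$. Let $d_u$ be the number of edges of $X_t$, other than $uv$, that join $v$ to $D_u$. Put

$$w_u=\frac{|D_u|}{1+d_u}.$$

This quantity ignores $uv$ and lies in $[0,n]$.

If a component $D$ of $X_t-v$ is joined to $v$ by $j\ge1$ edges, then each such edge $uv$ has $w_u=|D|/j$. Therefore

$$|C(v)|=1+\sum_{u\ne v}\mathbf 1[uv\in X_t]\,w_u=1+\sum_{u\ne v}p_{uv}(X_t)\,w_u+\sum_{u\ne v}Z_{uv}\,w_u .$$

The vertices $u$ and $v$ are connected in $X_t\setminus\{uv\}$ exactly when $d_u\ge1$. If $d_u=0$, then $p_{uv}(X_t)w_u=\hat p|D_u|$. If $d_u\ge1$, then $p_{uv}(X_t)w_u\le\frac p2|D_u|$. Since $D_u\subseteq C(u)$, in both cases

$$p_{uv}(X_t)\,w_u\le\frac\rho n\,|C(u)|.$$

Taking expectations and applying Lemma 3 to the last sum, we obtain

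$$\mathrm E|C(v)|\le1+\rho\chi_t+n\sum_{u\ne v}\mathrm EZ_{uv}.$$

Now average over $v$. Each edge is counted twice, which gives the claim. ∎

Let $B_t$ be the set of edges that either have not been chosen in the first $t$ steps, or whose latest update used a number $r_s\le\hat p$. Then $B_t\subseteq X_t$ and $\mathrm E|B_t|\ge\hat pN$.

**Lemma 5.** *For all $t$, $\Pr[X_t=B_t]\ge4^{-m_t}$.*

*Proof.* Let $\mathcal F$ be the information consisting of $e_1,\dots,e_t$ and the set $I=\{s\le t:r_s\le\hat p\}$. It determines $B_t$. Given $\mathcal F$, the variables $\xi_s=\mathbf 1[r_s\le p]$ for $s\notin I$ are independent, with mean $(p-\hat p)/(1-\hat p)\le1/2$.

After a step $s\in I$, the edge $e_s$ is present. After a step $s\notin I$, it is present exactly when $\xi_s=1$ and its endpoints are connected by other edges. By induction on the steps, $X_t$ is an increasing function of the variables $\xi_s$.

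For $e\notin B_t$, put $y_e=\Pr[e\in X_t\mid\mathcal F]$. Such an edge can be present only if $\xi_s=1$ at its latest update, so $y_e\le1/2$. Apply Harris' inequality to the events $\{e\notin X_t\}$, and use $1-y\ge4^{-y}$ for $0\le y\le1/2$. This gives

$$\Pr[X_t=B_t\mid\mathcal F]\ge\prod_{e\notin B_t}(1-y_e)\ge4^{-\mathrm E[\,|X_t|-|B_t|\ \mid\,\mathcal F\,]}.$$

The lemma follows from Jensen's inequality, since $\mathrm E|X_t|-\mathrm E|B_t|\le m_t$. ∎

*Proof of Theorem 1.* We have $\rho\le\lambda/\min\{q,2\}+O(1/n)$, so $\rho$ is bounded away from $1$ for large $n$. By Lemma 4, there is a constant $a=a(q,\lambda)$ such that

$$\chi_t\le a(1+\delta_t)\qquad\text{for all }t. \tag{4}$$

By (3), it follows that $m_t\le K(1+\delta_t)$, where $K=1+\lambda a/2$. Substituting $\delta_t\ge(m_t-K)/K$ into (2) yields

$$m_{t+1}-K\le\Big(1-\frac1{KN}\Big)(m_t-K).$$

Take $\tau=\lceil2KN\ln N\rceil$. Since $m_0\le N$, we get $m_\tau\le K+1$. By Lemma 5, $X_\tau=B_\tau$ with probability at least $4^{-K-1}$.

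The probability that some edge is not chosen in $\tau$ steps is at most $Ne^{-\tau/N}\le1/N$. If every edge has been chosen, then every copy $(Y_t)$ of the chain satisfies

$$B_\tau\subseteq Y_\tau\subseteq X_\tau.$$

So for large $n$, all copies agree at time $\tau$ with probability at least $4^{-K-1}-1/N\ge4^{-K-2}$. By (1), $t_{mix}=O(N\log N)=O(n^2\log n)$. ∎

### 3.4 Proof of Theorem 2

The proof above used the hypothesis $\lambda<\min\{q,2\}$ only to obtain (4). For $q>2$ and $\lambda<\lambda_s$, the following refinement of Lemma 4 gives (4) for large $n$, and so proves Theorem 2.

**Lemma 6.** *Let $q>2$. For all $t$,*

$$\chi_t\le1+\frac{np}{(1-p)\lambda_s}\,\chi_t+4q\,\delta_t .$$

*Proof.* Fix $v$, and keep the notation of Lemma 4. Fix also a graph $H$ on $V\setminus\{v\}$ and a component $D$ of $H$ with $k$ vertices. Let $\mathcal H$ be the event $\{X_t-v=H\}$. Let $x_j$ be the probability that $\mathcal H$ occurs and exactly $j$ edges join $v$ to $D$.

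Put $\gamma_0=\hat p$, and $\gamma_j=p$ for $j\ge1$. For $0\le j<k$, define

$$J_j=\sum_{u\in D}\mathrm E\big[Z_{uv}\mathbf 1[\mathcal H,\ d_u=j]\big]=(j+1)(1-\gamma_j)x_{j+1}-(k-j)\gamma_jx_j .$$

The equality comes from separating the cases $uv\in X_t$ and $uv\notin X_t$. Each indicator ignores $uv$, so $J_j\ge0$ by Lemma 3.

Set $s=kp/(1-p)$. Since $\hat p/(1-\hat p)=p/(q(1-p))$ and $\gamma_j\le1/2$, we have

$$x_1\le\frac sq\,x_0+2J_0,\qquad x_{j+1}\le\frac{s}{j+1}\,x_j+2J_j\quad(1\le j<k).$$

By induction, for $1\le j\le k$,

$$x_j\le\frac{s^j}{q\,j!}\,x_0+2\sum_{i<j}\frac{s^{j-1-i}}{(j-1-i)!}\,J_i .$$

Let $y=\sum_{j\ge1}x_j=\Pr[\mathcal H]-x_0$ and $J=\sum_jJ_j$. Summing over $j$ gives $y\le\frac{e^s-1}{q}(\Pr[\mathcal H]-y)+2e^sJ$. Hence

$$y\le\frac{e^s-1}{e^s+q-1}\Pr[\mathcal H]+2qJ\le\frac{kp}{(1-p)\lambda_s}\Pr[\mathcal H]+2qJ .$$

Multiply by $k\le n$ and sum over all $H$ and $D$. The terms $ky$ add up to $\mathrm E|C(v)|-1$. The terms $k^2\Pr[\mathcal H]$ add up to $\mathrm E\sum_{u\ne v}|D_u|\le n\chi_t$. The terms $J$ add up to $\sum_{u\ne v}\mathrm EZ_{uv}$. Thus

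$$\mathrm E|C(v)|\le1+\frac{np}{(1-p)\lambda_s}\,\chi_t+2qn\sum_{u\ne v}\mathrm EZ_{uv},$$

and averaging over $v$ completes the proof. ∎

**Remark.** The order $n^2\log n$ is optimal in both theorems, by the standard coupon-collector argument. After $t\le\frac14N\ln n$ steps, the number of edges never chosen has mean at least $N/\sqrt n$ and variance at most its mean. So $|X_t|=\Omega(n^{3/2})$ with probability $1-o(1)$. Under $\pi$, the expected number of edges is at most $pN=O(n)$.

## 4 Contributions

We have given a complete proof of the bound announced in [1], for fixed $q>1$ and $\lambda<\min\{q,2\}$. It consists of three short lemmas and a linear recursion.

Two steps account for the simplification. Lemma 4 controls the components at every time through one counting identity, which removes the need for structure theory of $\pi$ and for concentration bounds. Lemma 5 turns a bounded excess of edges directly into coalescence, so no contraction between two coupled chains has to be established.

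With Lemma 6, the same argument proves the $\tilde O(n^2)$ conjecture of [2] on the high-temperature side of the window, for every fixed $\lambda<\lambda_s$. (For $q\le2$ one has $\lambda_s=q$ [2], so Theorem 1 already covers this range.) Our constants diverge as $\lambda$ approaches the threshold, and the argument does not address the low-temperature side.
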